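# Nesterov's Rate Is Optimal on Every High-Dimensional Hadamard Manifold of Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the accelerated rate $O(1/k^2)$ for smooth geodesically convex optimization cannot be improved on any Hadamard manifold of bounded curvature and sufficiently large dimension. Let the sectional curvatures lie in $[-K,0]$, and let the dimension be at least $e^{Ck^2}$. Then every randomized method making $k$ queries has error $\Omega(L\min\{R^2,1/K\}/k^2)$, with probability at least $1/2$, on some $L$-smooth geodesically convex function with a minimizer within distance $R$. Dimension $Ck^2$ suffices if one gives up a factor $\log k$. We obtain corresponding bounds for strongly convex and Lipschitz objectives. Earlier bounds of this order use flat or hyperbolic subspaces, which a generic manifold does not have. We replace them by a Dvoretzky-type theorem for geodesic convexity, based on new estimates for geodesic convex hulls.

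## 1 Introduction

We study the complexity of the Riemannian optimization problem

$$\min_{x\in\mathcal M} f(x),\qquad\text{given that some minimizer }x_\star\text{ satisfies } d(x_0,x_\star)\le R. \tag{1}$$

Here $\mathcal M$ is an $n$-dimensional Hadamard manifold with sectional curvatures in $[-K,0]$, and $f$ is *geodesically* convex ($G$-convex) and *geodesically* $L$-smooth ($G$-$L$-smooth).

Zhang and Sra [2] proved that Riemannian gradient descent converges at the rate $O(1/k)$. Liu, Shang, Cheng, Cheng and Jiao [1] then generalized Nesterov's method [3]. They stated the rates $O(1/k^2)$ and $O((1-\sqrt{\mu/L})^k)$ for an iteration that solves a nonlinear equation at each step. Explicit accelerated methods followed, with constants depending on $KR^2$ [5, 6].

These guarantees are not tied to a particular manifold. Liu et al. assess their rate by comparison with the lower bound for *Euclidean* space [4]. A method, however, runs on one given manifold, and the class of $G$-convex functions changes with the manifold. Is $1/k^2$ the right rate on each of them, or can curvature make the class so small that faster methods exist?

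### 1.1 Motivation and Challenges

Hamilton and Moitra [7] and Criscitiello and Boumal [8] showed that strictly negative curvature forces a number of queries that grows with $R$. Those bounds do not grow as the target error decreases.

Criscitiello and Boumal [9] proved the lower bound $\Omega(1/k^2)$ for deterministic methods on hyperbolic space. On other manifolds, they transfer Euclidean bounds only when the radius is very small. The sharp bounds for Lipschitz objectives in [10, 11] also concern hyperbolic space, and [11] points out that its construction does not cover every Hadamard manifold. The higher-order lower bounds in [12] use hyperbolic spaces and their products with Euclidean spaces.

The known instances giving $\Omega(1/k^2)$ are built from affine functions or totally geodesic hyperplanes. Nonconstant affine functions exist only on manifolds that split off a line [13]. In a generic manifold, even a convex set has nonempty interior unless it lies in a geodesic [14].

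A perturbation of the Euclidean construction is not enough either. Making a coordinate function convex on a ball of radius $r$ costs an error of order $Kr^3$, whereas that construction tolerates only $r/\sqrt k$. This forces $r$ to shrink with $k$ and leads to the weaker order $k^{-5/2}$.

To keep the radius fixed, we need convex sets that are very thin in one direction and wide in many others. Convex hulls are the natural candidates, but each round of adding geodesics can enlarge a hull in new directions. The same difficulty underlies Gromov's question whether finite sets in complete CAT(0) spaces have compact closed convex hulls [15].

### 1.2 Contributions

We answer the question above for all high-dimensional Hadamard manifolds with curvature in $[-K,0]$.

- We prove the lower bound $\Omega(L\min\{R^2,1/K\}/k^2)$ on *each* such manifold of dimension $n\ge e^{Ck^2}$. It holds up to a factor $\log k$ when $n\ge Ck^2$. It applies to randomized methods that know the manifold and may query anywhere.
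- We show that each of these manifolds contains a cube whose opposite faces have convex hulls as far apart as in Euclidean space, up to an absolute constant. This also gives lower bounds for strongly $G$-convex and Lipschitz objectives.
- We prove an approximate Carathéodory theorem for geodesic convex hulls that is independent of the dimension, and a bound on the Gaussian width of hulls in small balls.

None of these results needs symmetry of $\mathcal M$ or bounds on derivatives of its curvature.

## 2 Notation and Preliminaries

Throughout, $\mathcal M$ is complete and simply connected, with sectional curvatures in $[-K,0]$ for some $K>0$. We write $\mathrm{Log}_x=\mathrm{Exp}_x^{-1}$, $\Gamma_y^x$ for parallel transport from $y$ to $x$, and $B(x,r)$ for a closed ball. The closed convex hull of $A$ is $\operatorname{conv}A$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

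A function is $G$-convex if it is convex along every geodesic. It is $\mu$-strongly $G$-convex if it is $\mu$-strongly convex along every unit-speed geodesic. It is $G$-$L$-smooth if $\|\operatorname{grad}f(x)-\Gamma_y^x\operatorname{grad}f(y)\|\le L\,d(x,y)$.

We use the following standard facts [23, 24].

- The distance is convex on $\mathcal M\times\mathcal M$, and the distance to a convex set is convex.
- The maps $\mathrm{Log}_x$ and the projections onto closed convex sets are $1$-Lipschitz.
- If $K\le1$, then $\mathrm{Exp}_x$ is $2$-Lipschitz on the unit ball.
- At distance $t$ from $x$,

$$I\preceq \operatorname{Hess}\tfrac12d^2(\cdot,x)\preceq\min\{1+Kt^2,\ 1+\sqrt K\,t\}\,I. \tag{2}$$

A *method* may use randomness and full knowledge of $\mathcal M$ and of the problem parameters. It adaptively queries $(f,\operatorname{grad}f)$ at $k\ge1$ points and then outputs any point $\hat x$. Evaluations spent on solving an implicit equation count as queries.

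The Gaussian width of a bounded set $S$ in a Euclidean space is $w(S)=\mathbb E\sup_{v\in S}\langle\xi,v\rangle$, where $\xi$ is a standard Gaussian vector. We quote three further results.

**Fact 1** (Moreau envelope [9, Lemma 10]). *Let $F$ be $G$-convex and $1$-Lipschitz, and let $0<\lambda\le1/\sqrt K$. Then $h(x)=\min_y\{F(y)+d^2(x,y)/(2\lambda)\}$ is $G$-convex, $1$-Lipschitz and $G$-$(2/\lambda)$-smooth. Moreover, $F-\lambda\le h\le F$, and the minimum is attained in $B(x,\lambda)$.*

**Fact 2** (Concentration [18]). *Let $U$ be a uniformly random linear isometry from $\mathbb R^l$ into $\mathbb R^n$, where $l<n$ and $n\ge3$. If $\chi$ is $4$-Lipschitz in the operator norm, then $\mathbb P(\chi(U)\le\mathbb E\chi-t)\le Ce^{-cnt^2}$.*

**Fact 3** (Sudakov–Fernique [25]). *If centered Gaussian processes satisfy $\mathbb E(Y_u-Y_v)^2\le\mathbb E(Z_u-Z_v)^2$ for all $u,v$, then $\mathbb E\sup Y\le\mathbb E\sup Z$.*

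## 3 Hard Instances for Geodesically Convex Optimization

We first isolate the geometric object that replaces a family of orthogonal hyperplanes.

**Definition 1.** A *separated cube* of order $m$ and radius $r$ at $x_0$ is a family of closed convex sets $H_i^+,H_i^-$, $1\le i\le m$, with two properties:

1. $d(H_i^+,H_i^-)\ge r/(50\sqrt m)$ for every $i$;
2. for every $\sigma\in\{+,-\}^m$, the set $\bigcap_iH_i^{\sigma_i}$ meets $B(x_0,r)$.

Given such a cube with $Kr^2\le1$, put

$$a=\frac{r}{100\sqrt m},\qquad\theta=\frac a{2m},\qquad\lambda=\frac\theta4 .$$

For labels $\omega_i=(\sigma_i,b_i)\in\{+,-\}\times\{1,\dots,m\}$, define

$$F_\omega(x)=\max\Big\{0,\ \max_{1\le i\le m}\big[d(x,H_i^{\sigma_i})-b_i\theta\big]\Big\}. \tag{3}$$

Let $h_\omega$ be the Moreau envelope of $F_\omega$ with parameter $\lambda$. Both functions are nonnegative and vanish at some point $p_\omega\in B(x_0,r)$.

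Smoothing a maximum of shifted functions goes back to [4, 16], and [9] does so with distances to hyperbolic hyperplanes. Our main task is to construct the sets $H_i^\pm$ on an arbitrary $\mathcal M$.

### 3.1 Geodesically Strongly Convex Cases

For $L\ge2\mu(1+\sqrt KR)$, we use

$$f_\omega=\frac{L\lambda}{4}h_\omega+\frac\mu2d^2(\cdot,x_0). \tag{4}$$

By Fact 1 and (2), this function is $\mu$-strongly $G$-convex on $\mathcal M$ and $G$-$L$-smooth on $B(x_0,R)$.

### 3.2 Geodesically Convex Cases

For the general case, we use

$$f_\omega=\frac{L\lambda}{2}h_\omega. \tag{5}$$

This function is $G$-convex and $G$-$L$-smooth on all of $\mathcal M$, and $p_\omega$ is a global minimizer.

### 3.3 Key Lemmas

For a nonempty set $A$, put $A_0=A$, and let $A_{j+1}$ be the set of midpoints of pairs of points of $A_j$. These sets increase, and their union is dense in $\operatorname{conv}A$. The first lemma shows that they converge at a rate independent of $n$.

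**Lemma 1** (Approximate Carathéodory theorem). *Let $K=1$, $R\ge1$, $0<\varepsilon\le1$ and $A\subset B(o,R)$. If $J\ge CR^9/\varepsilon^4$, then every point of $\operatorname{conv}A$ is within $\varepsilon$ of $A_J$.*

In Euclidean space, a set and its hull have the same Gaussian width. The next lemma is a Riemannian counterpart.

**Lemma 2** (Width of a hull). *Let $K=1$, let $N\ge1$ be an integer with $(N+1)r^2\le c$, and let $A\subset B(o,r)$ be finite. Then*

$$w(\mathrm{Log}_o\operatorname{conv}A)\le2\,w(\mathrm{Log}_oA)+2^{-N}r\sqrt n .$$

A random choice of directions then produces the cubes.

**Lemma 3** (Separated cubes). *Every point of $\mathcal M$ has a separated cube of order $m$ and radius $r$ in each of the following cases:*

(a) *$n\ge e^{Cm^2}$ and $Kr^2\le1$;*

(b) *$n\ge4m$ and $Kr^2\le c\min\{1,\sqrt n/m\}/\log(2m)$.*

These lemmas are proved in the Supplementary Materials.

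## 4 Complexity Analysis

A separated cube keeps the minimizer hidden for a number of queries proportional to its order.

**Lemma 4.** *Fix a separated cube of order $m=16(k+1)$ with $Kr^2\le1$. For every method making $k$ queries to $h_\omega$, there is a choice of $\omega$ such that $h_\omega(\hat x)\ge a/4$ with probability at least $1/2$.*

For a sufficiently large absolute constant $C_0$ and $n\ge128k$, define $r>0$ by

$$r^2=\begin{cases}\min\{R^2,\ 1/K\}, & n\ge e^{C_0k^2},\\[1mm] \min\Big\{R^2,\ \dfrac{\min\{1,\sqrt n/k\}}{C_0K\log(2k)}\Big\}, & \text{otherwise.}\end{cases} \tag{6}$$

**Theorem 1** (Strongly $G$-convex). *Let $\mathcal M$ be any Hadamard manifold of dimension $n\ge128k$ with curvatures in $[-K,0]$. Let $x_0\in\mathcal M$, and let $r$ be given by (6). Suppose that $L\ge2\mu(1+\sqrt KR)$ and $k\le c\sqrt{L/\mu}$. Then for every method making $k$ queries there is a $\mu$-strongly $G$-convex $f$, which is $G$-$L$-smooth on $B(x_0,R)$ and has its minimizer there, such that*

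$$\mathbb P\big(f(\hat x)-f(x_\star)\ge\mu r^2/2\big)\ge1/2 .$$

Thus, in large dimension, order $\sqrt{L/\mu}$ queries are needed even to reach an accuracy that does not depend on $L$. For general $G$-convex objectives we have our main result.

**Theorem 2** (General $G$-convex). *Let $\mathcal M$ be any Hadamard manifold of dimension $n\ge128k$ with curvatures in $[-K,0]$. Let $x_0\in\mathcal M$, and let $r$ be given by (6). For every method making $k$ queries there is a $G$-convex and $G$-$L$-smooth $f:\mathcal M\to\mathbb R$, with a minimizer in $B(x_0,R)$, such that*

$$\mathbb P\Big(f(\hat x)-f(x_\star)\ge c\,\frac{Lr^2}{k^2}\Big)\ge\frac12 .$$

*For differentiable $\Lambda$-Lipschitz $G$-convex functions, the same statement holds with the error $c\Lambda r/\sqrt k$.*

**Table 1:** Lower bounds for smooth $G$-convex optimization, with $L$, $R$ and $K$ fixed.

| Source | Manifolds | Dimension at least | Error |
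|---|---|---|---|
| [4] | Euclidean space | $Ck$ | $\Omega(1/k^2)$ |
| [9] | hyperbolic space | $Ck$ | $\Omega(1/k^2)$ |
| Theorem 2 | every Hadamard manifold with curvature $\ge-K$ | $Ck^2$ | $\Omega(1/(k^2\log k))$ |
| Theorem 2 | every Hadamard manifold with curvature $\ge-K$ | $e^{Ck^2}$ | $\Omega(1/k^2)$ |

The method of [6, Theorem 5.1] has error $O(LR^2/k^2)$, with a constant depending only on $KR^2$. Hence, on each of these manifolds with $n\ge e^{C_0k^2}$, the minimax error of (1) is $\Theta(LR^2/k^2)$, with constants depending only on $KR^2$.

Some lower bound on the curvature is necessary in Theorem 2. On hyperbolic space of curvature $-K$, every admissible smooth objective already satisfies $f(x_0)-f(x_\star)\le4LR/\sqrt K$ [9, Proposition 13], which tends to zero as $K\to\infty$.

## 5 Application to Convex Hulls and Matrix Means

If $A$ has $\ell$ points, then $A_J$ has at most $\ell^{2^J}$ points. Lemma 1 therefore gives a uniform version of the compactness in Gromov's question, under a lower curvature bound.

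**Corollary 1.** *In a Hadamard manifold with curvatures in $[-1,0]$, the convex hull of $\ell$ points in a ball of radius $R$ is covered by a number of $\varepsilon$-balls depending only on $\ell$, $R$ and $\varepsilon$.*

The positive definite matrices with the metric used in [1] form such a manifold. Their midpoint is the geometric mean

$$X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}.$$

The hull of $W_1,\dots,W_\ell$ contains their weighted Karcher means, and also means of such means to any depth. Suppose the data lie in a ball of radius $R\ge1$. Then every matrix in the hull is within $\varepsilon\le1$ of one obtained by $O(R^9/\varepsilon^4)$ rounds of the operation $\#$. This number of rounds depends neither on $\ell$ nor on the size of the matrices.

## 6 Conclusions

We showed that the exponent in Nesterov's rate is optimal on every Hadamard manifold of bounded curvature and sufficiently large dimension, even for randomized methods.

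Three questions remain. We do not know whether the logarithm in (6) can be removed in polynomial dimension, or whether dimension $O(k)$ suffices. For $KR^2\gg1$, our bounds do not determine the sharp dependence on the radius. Finally, we have not treated positive curvature.

---

# Supplementary Materials

In Sections A–D, the metric is scaled so that the curvatures lie in $[-1,0]$.

## A Geometric Estimates

Define the defect of a triangle by

$$\Delta(x,y,z)=\mathrm{Log}_xz-\mathrm{Log}_xy-\Gamma_y^x\mathrm{Log}_yz\in T_x\mathcal M .$$

**Property 1.** *Let $x,y,z$ move smoothly with a parameter $t$, and let $D_t$ denote the covariant derivative.*

1. $\|D_t\Gamma_y^x\|\le C\,d(x,y)(\|\dot x\|+\|\dot y\|)$.
2. *If $\{x,y,z\}$ has diameter at most $s$, then $\|\Delta\|\le Cs^3$ and $\|D_t\Delta\|\le Cs^2(\|\dot x\|+\|\dot y\|+\|\dot z\|)$.*
3. *For $g\in T_x\mathcal M$ and $0<s\le1$, there is a convex function $q$ on $B(x,s)$ with $q(x)=0$ and $q(y)\le\langle g,\mathrm{Log}_xy\rangle+3\|g\|s^3$.*

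*Proof.* Parametrize the geodesic from $x$ to $y$ by $[0,1]$, and let $Y$ be its variation field. Since $\|Y\|$ is convex, $\|Y\|\le\|\dot x\|+\|\dot y\|$. The derivative of parallel transport is the integral of the curvature tensor evaluated on $Y$ and the velocity of the geodesic. This proves 1.

The Jacobi equation gives $\|Y''\|\le d^2(x,y)\|Y\|$, and $D_t\mathrm{Log}_xy=Y'(0)$. Hence

$$\|D_t\mathrm{Log}_xy-(\Gamma_y^x\dot y-\dot x)\|\le d^2(x,y)(\|\dot x\|+\|\dot y\|).$$

Together with 1, this gives $D_t\Delta=(\Gamma_z^x-\Gamma_y^x\Gamma_z^y)\dot z$ up to an error of the size allowed in 2.

Both this difference of transports and $\Delta$ vanish when $z=y$. Move $z$ from $y$ along a geodesic. By 1, the difference of transports has norm at most $Cs^2$, which proves the bound on $D_t\Delta$. Integrating that bound along the same geodesic gives $\|\Delta\|\le Cs^3$.

For 3, we may assume $g\ne0$. Put $z=\mathrm{Exp}_x(-sg/\|g\|)$ and

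$$q(y)=\frac{\|g\|}{2s}\big[d^2(y,z)-s^2-(1-s^2)d^2(y,x)\big].$$

Then $q(x)=0$ and $\operatorname{grad}q(x)=g$. By (2), $0\preceq\operatorname{Hess}q\preceq5\|g\|sI$ on $B(x,s)$. Taylor's formula finishes the proof. $\square$

## B Proof of Lemma 1

We construct an almost convex function from the sets $A_j$ and correct it to a convex one. The correction uses Maurey's sampling argument [19], whose link with approximate convexity appears in [20], and a sup-convolution in the spirit of [21].

**Step 1: an almost convex function.** Let $s=c(\varepsilon/R^2)^{4/3}$ with $c$ small, and let $J\ge R/s^3$. This is the condition in the lemma. Define the $1$-Lipschitz function

$$\varphi=\frac1J\sum_{j=0}^{J-1}d(\cdot,A_j).$$

It vanishes on $A$ and satisfies $\varphi\ge d(\cdot,A_J)$.

If $y$ is the midpoint of $z_1,z_2$, convexity of the distance gives $d(y,A_{j+1})\le\frac12d(z_1,A_j)+\frac12d(z_2,A_j)$. Also $d(y,A_0)-d(y,A_J)\le2R$. Averaging over $j$ yields

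$$\varphi(y)\le\tfrac12\varphi(z_1)+\tfrac12\varphi(z_2)+2s^3. \tag{7}$$

**Step 2: local minorants.** Fix $x\in\mathcal M$, and put $\psi(v)=\varphi(\mathrm{Exp}_xv)$ for $\|v\|\le s$. This function is $2$-Lipschitz. If $z_l=\mathrm{Exp}_xv_l$ and $y$ is their midpoint, then

$$v_1+v_2-2\mathrm{Log}_xy=\Delta(x,y,z_1)+\Delta(x,y,z_2).$$

So (7) and Property 1(2) give

$$\psi\big(\tfrac{v_1+v_2}2\big)\le\tfrac12\psi(v_1)+\tfrac12\psi(v_2)+Cs^3 .$$

Let $V$ be any finitely supported random vector with $\|V\|\le s$ and $\mathbb EV=0$. Let $\bar V$ be the average of $2^N$ independent copies, where $N=\lceil4\log_2(1/s)\rceil$. Then $\mathbb E\|\bar V\|\le s^3$. Applying the last inequality through $N$ levels gives

$$\psi(0)\le\mathbb E\psi(\bar V)+2s^3\le\mathbb E\psi(V)+Cs^3\log(1/s).$$

Thus the convex envelope of $\psi$ at $0$ is at least $\psi(0)-Cs^3\log(1/s)$. A subgradient $g$ of the envelope at $0$ satisfies

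$$\psi(v)\ge\psi(0)+\langle g,v\rangle-Cs^3\log(1/s)\qquad(\|v\|\le s).$$

Testing this at the vector of length $s$ in the direction of $g$ shows that $\|g\|\le3$. Property 1(3) now gives a convex function $q_x$ on $B(x,s)$ with $q_x(x)=0$ and

$$\varphi(x)+q_x(y)\le\varphi(y)+\delta,\qquad\delta=Cs^3\log(1/s). \tag{8}$$

**Step 3: gluing.** Put $\gamma=8\delta/s^2$ and

$$P_x(y)=\varphi(x)+q_x(y)-\gamma d^2(x,y)+2\gamma d^2(o,y),\qquad\Psi(y)=\sup_{x\in B(y,s)}P_x(y).$$

By (2), $P_x$ is convex on $B(x,s)$. By (8), $P_x(y)<P_y(y)$ whenever $s/2\le d(x,y)\le s$.

Consequently, on any ball $B(y_0,s/4)$, the function $\Psi$ is the supremum of the fixed family $\{P_x:x\in B(y_0,3s/4)\}$. Each member is convex on that ball. So $\Psi$ is locally convex, and hence convex.

We have $\Psi(y)\ge P_y(y)\ge\varphi(y)$ everywhere. On $A$, (8) gives

$$\Psi\le\delta+2\gamma R^2\le CR^2s^{3/4}\le\varepsilon .$$

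Therefore $d(\cdot,A_J)\le\varphi\le\varepsilon$ on $\operatorname{conv}A$. $\square$

## C Proof of Lemma 2

Assume $r\le1/2$, and put $s_j=2^{1-j}r$. For $H\subset B(o,r)$, let $\mathcal C_j(H)$ be the set of *chains* $y=(y_0,\dots,y_{j+1})$ of points of $H$ with $d(y_i,y_{i+1})\le s_i$ for $0\le i\le j$. With $y_{-1}=o$, define

$$\Phi_j(y)=\Gamma_{y_0}^{y_{-1}}\Gamma_{y_1}^{y_0}\cdots\Gamma_{y_{j-1}}^{y_{j-2}}\,\Delta(y_{j-1},y_j,y_{j+1})\in T_o\mathcal M .$$

The product is empty when $j=0$. Let $S_j(H)=\Phi_j(\mathcal C_j(H))$. Constant chains show that $0\in S_j(H)$.

**Step 1: the width of $S_j(H)$.** Join corresponding points of two chains $y,y'$ by geodesics. By convexity of the distance, all intermediate tuples are chains in $B(o,r)$.

Apply the product rule and Property 1. The derivative of $\Delta$ involves only the last three points and carries the factor $Cs_j^2$. The derivatives of the transports are multiplied by $\|\Delta\|\le Cs_j^3\le Cs_j^22^{-j}$. Therefore

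$$\|\Phi_j(y)-\Phi_j(y')\|\le Cs_j^2\sum_{i=0}^{j+1}2^{i-j}d(y_i,y_i'). \tag{9}$$

By Cauchy–Schwarz, the square of the right side is at most $Cs_j^4\sum_i2^{i-j}\|\mathrm{Log}_oy_i-\mathrm{Log}_oy_i'\|^2$. Use Fact 3 to compare $\langle\xi,\Phi_j(y)\rangle$ with

$$Cs_j^2\sum_i2^{(i-j)/2}\langle\xi_i,\mathrm{Log}_oy_i\rangle,$$

where the $\xi_i$ are independent standard Gaussian vectors. This gives

$$w(S_j(H))\le Cs_j^2\,w(\mathrm{Log}_oH). \tag{10}$$

**Step 2: a representation of the hull.** Let $H=\operatorname{conv}A$. We claim that for all $x\in H$ and $e\in T_o\mathcal M$,

$$\langle e,\mathrm{Log}_ox\rangle\le\max_{p\in A}\langle e,\mathrm{Log}_op\rangle+Cr^2\sum_{j=0}^Ns_j^{-2}\sup_{v\in S_j(H)}|\langle e,v\rangle|+Cr^2s_N\|e\|. \tag{11}$$

By continuity, we may assume $x\in A_J$ for some $J$.

*A random walk.* The point $x$ is the midpoint of a segment with endpoints in $A_{J-1}$. Divide this segment into an even number of equal pieces of length at most $s_N/2$. Run a simple random walk on the division points until it reaches an endpoint, and repeat from there.

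This gives a walk $X_0=x,\dots,X_\tau\in A$ in $H$, with $\mathbb E\tau<\infty$. Each $X_t$ is the midpoint of its two equally likely successors, so convex functions of the walk are submartingales. It is a discrete martingale on the manifold, in the sense familiar from [22].

For $z\in B(o,r)$, (2) shows that the conditional expected increment of $d^2(X_t,z)$ lies between one and two times the squared step length. Taking $z=o$ gives

$$\mathbb E\sum_{t<\tau}d^2(X_t,X_{t+1})\le r^2. \tag{12}$$

*Nested time intervals.* The only interval of level $0$ is $[0,\tau]$. For $1\le j\le N$, subdivide each interval of level $j-1$ from left to right. Make a cut whenever the walk is at distance at least $s_j/2$ from its position at the previous cut, counting the left endpoint as a cut.

All cuts are stopping times. During an interval of level $j$, the walk stays within $s_j$ of its starting point.

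Apply the increment bound with $z$ equal to the starting point of each interval. By (12), the squared displacements of the intervals of level $j$ have expected sum at most $2r^2$. Within each parent interval, all but the last have displacement at least $s_j/2$. Their number $n_j$ therefore satisfies $\mathbb En_j\le\mathbb En_{j-1}+8r^2/s_j^2$, and so

$$\mathbb En_j\le Cr^2/s_j^2. \tag{13}$$

*Telescoping.* For an interval $I$ of level $j$, let $y_i$ be the starting point of its ancestor of level $i\le j$, where the ancestor of level $j$ is $I$ itself. Let $y_{j+1}$ be the final point of $I$. This defines a chain $y(I)\in\mathcal C_j(H)$. Put

$$V_{-1}=\mathrm{Log}_oX_\tau-\mathrm{Log}_ox,\qquad V_j=\sum_{I\text{ of level }j}\Gamma_{y_0}^{y_{-1}}\cdots\Gamma_{y_j}^{y_{j-1}}\mathrm{Log}_{y_j}y_{j+1}.$$

Sum the identity

$$\mathrm{Log}_{y_{j-1}}y_{j+1}-\mathrm{Log}_{y_{j-1}}y_j=\Gamma_{y_j}^{y_{j-1}}\mathrm{Log}_{y_j}y_{j+1}+\Delta(y_{j-1},y_j,y_{j+1})$$

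over the children of each interval, and transport to $o$. This gives $V_{j-1}=V_j+\sum_I\Phi_j(y(I))$. For $j=0$, the same equation is the identity itself. Hence

$$\mathrm{Log}_ox=\mathbb E\,\mathrm{Log}_oX_\tau-\sum_{j=0}^N\mathbb E\sum_{I\text{ of level }j}\Phi_j(y(I))-\mathbb EV_N. \tag{14}$$

*The last term.* Condition on the walk up to the start of an interval of level $N$. All transports in its summand are then known. For each unit vector $g\in T_{y_N}\mathcal M$, Property 1(3) and optional stopping give

$$0\le\mathbb Eq(y_{N+1})\le\langle g,\mathbb E\,\mathrm{Log}_{y_N}y_{N+1}\rangle+3s_N^3 .$$

So the conditional mean of the summand has norm at most $3s_N^3$. By (13), $\|\mathbb EV_N\|\le Cr^2s_N$. Now (13) and (14) prove (11).

**Step 3: conclusion.** Take $e=\xi$ in (11), maximize over $x$, and take expectations. Since $0\in S_j(H)$, the absolute values cost at most a factor $2$. By (10),

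$$w(\mathrm{Log}_oH)\le w(\mathrm{Log}_oA)+C(N+1)r^2\,w(\mathrm{Log}_oH)+Cr^2s_N\sqrt n .$$

When $(N+1)r^2\le c$, the middle term can be absorbed into the left side. $\square$

## D Proof of Lemma 3

Write $o$ for the given point.

### D.1 Case (a)

As in Milman's proof of Dvoretzky's theorem [18], we use concentration to pass from an invariant average to a single subspace. Rescale so that $r=1$. The curvatures remain in $[-1,0]$.

Let $q=\lceil4\sqrt m\rceil\le5\sqrt m$ and $\beta=\tan(\pi/(4q))\le1/q$. In $\mathbb R^{m+1}$, with standard basis $e_0,\dots,e_m$, consider the vertices

$$v_\sigma=\tfrac12\Big(e_0+\beta\sum_{i=1}^m\sigma_ie_i\Big),\qquad\sigma\in\{+,-\}^m .$$

They lie within $1/8$ of $e_0/2$. Put $\varepsilon=1/(100\sqrt m)$, and take $J\le Cm^2$ from Lemma 1 with $R=1$.

**Step 1: an invariant distance.** A *tree* $T$ is a complete binary tree of depth $J$ whose leaves are labelled by vectors in the unit ball of $\mathbb R^{m+1}$.

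Given a linear isometry $U:\mathbb R^{m+1}\to T_o\mathcal M$, place each leaf $v$ at $\mathrm{Exp}_o(Uv)$. Place each inner node at the midpoint of its children, and let $T[U]$ be the root. Convexity of the distance gives

$$d(T[U],T[U'])\le2\|U-U'\|. \tag{15}$$

For uniformly random $U$, define the pseudometric

$$\rho(T,T')=\mathbb E\,d(T[U],T'[U]).$$

The group $O(m+1)$ acts on trees through their leaves. It preserves $\rho$, because the law of $U$ is invariant under right multiplication.

**Step 2: opposite faces are far apart in $\rho$.** Fix $i$. Let $T^\pm$ be any trees whose leaves are vertices $v_\sigma$ with $\sigma_i=\pm$, and put $\eta=\rho(T^+,T^-)$.

Let $Q^\pm$ be the reflection in the hyperplane $\{v:\langle v,e_i\rangle=\pm\beta\langle v,e_0\rangle\}$. Then $Q^\pm T^\pm=T^\pm$. The product $Q=Q^-Q^+$ is a rotation through $\pi/q$ in the plane of $e_0$ and $e_i$. Since $QT^+=Q^-T^+$,

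$$\rho(T^+,QT^+)\le\rho(T^+,T^-)+\rho(Q^-T^-,Q^-T^+)=2\eta .$$

By invariance and the triangle inequality, $\rho(T^+,Q^qT^+)\le2q\eta$.

On the other hand, $Q^qe_0=-e_0$. Since balls are convex, for every $U$ we have

$$T^+[U]\in B\big(\mathrm{Exp}_o(Ue_0/2),\tfrac14\big),\qquad(Q^qT^+)[U]\in B\big(\mathrm{Exp}_o(-Ue_0/2),\tfrac14\big).$$

The two centers are at distance $1$. Hence $2q\eta\ge1/2$, and $\eta\ge1/(20\sqrt m)=5\varepsilon$.

**Step 3: one isometry for all trees.** There are at most $m\,2^{m2^{J+1}}$ triples $(i,T^+,T^-)$. By (15) and Fact 2, each violates

$$d(T^+[U],T^-[U])\ge4\varepsilon$$

with probability at most $Ce^{-cn/m}$. If $n\ge e^{Cm^2}$, some $U$ satisfies all these inequalities.

Fix this $U$, and put $H_i^\pm=\operatorname{conv}\{\mathrm{Exp}_o(Uv_\sigma):\sigma_i=\pm\}$. By Lemma 1, every point of $H_i^\pm$ is within $\varepsilon$ of some $T^\pm[U]$. Thus $d(H_i^+,H_i^-)\ge2\varepsilon=1/(50\sqrt m)$. Finally, $\mathrm{Exp}_o(Uv_\sigma)$ lies in $B(o,1)\cap\bigcap_iH_i^{\sigma_i}$. $\square$

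### D.2 Case (b)

Take $K=1$. Let $l=2m$, $\alpha=r/\sqrt l$ and $N=\lceil\log_2l\rceil$, so that $s_N\le2\alpha$. By hypothesis, the quantity

$$\nu=(N+1)r^2(1+l/\sqrt n)$$

can be made smaller than any given absolute constant.

Choose a uniformly random orthonormal system $e_1,\dots,e_l$ in $T_o\mathcal M$. For $t\in\{-1,0,1\}$, put

$$H_i^t=\operatorname{conv}\Big\{\mathrm{Exp}_o\Big(\alpha te_i+\alpha\sum_{u\ne i}\sigma_ue_u\Big):\sigma_u=\pm1\Big\}\subset B(o,r).$$

The closed $2\alpha$-neighborhood of $H_i^0$ is convex and contains the generators of $H_i^{\pm1}$. It therefore contains $H_i^{\pm1}$.

Projection onto $H_i^0$ is $1$-Lipschitz, so it takes chains to chains. By (9), every vector of $S_j(H_i^{\pm1})$ is then within $Cs_j^2\alpha$ of $S_j(H_i^0)$.

Apply (11) to $H_i^{\pm1}$ with $e=\mp e_i$. For all $x\in H_i^{\pm1}$, we obtain

$$\pm\langle e_i,\mathrm{Log}_ox\rangle\ge\alpha-C\nu\alpha-Z_i,\qquad Z_i=Cr^2\sum_{j=0}^Ns_j^{-2}\sup_{v\in S_j(H_i^0)}|\langle e_i,v\rangle| . \tag{16}$$

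The set $H_i^0$ depends only on the vectors $e_u$ with $u\ne i$. Given those vectors, $e_i$ is uniform on the unit sphere of a subspace of dimension at least $n/2$.

Write $e_i$ as a normalized projection of $\xi$. Orthogonal projection does not increase Gaussian width, so every bounded set $S\ni0$ satisfies

$$\mathbb E\sup_{v\in S}|\langle e_i,v\rangle|\le Cw(S)/\sqrt n .$$

The logarithms of the generators of $H_i^0$ have width at most $\alpha l$. Lemma 2 therefore gives $w(\mathrm{Log}_oH_i^0)\le2\alpha l+\alpha\sqrt n$. Combining this with (10), we get $\mathbb EZ_i\le C\nu\alpha$.

For small $\nu$, the term $C\nu\alpha$ in (16) is at most $\alpha/4$, and $\mathbb P(Z_i\le\alpha/4)\ge1/2$. Hence some orthonormal system has at least $l/2=m$ indices with $Z_i\le\alpha/4$.

For those indices, (16) and the $1$-Lipschitz property of $\mathrm{Log}_o$ give $d(H_i^{1},H_i^{-1})\ge\alpha=r/\sqrt{2m}$. Keep $m$ of them. Any choice of their signs extends to some $\sigma\in\{\pm1\}^l$, and $\mathrm{Exp}_o(\alpha\sum_u\sigma_ue_u)\in B(o,r)$ lies in all the chosen sets. $\square$

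## E Proof of Lemma 4

We reduce optimization to guessing labels, in the spirit of [17]. Choose the labels $\omega_i$ independently and uniformly.

A *probe* of a triple $(i,\sigma,b)$ asks whether $\omega_i=(\sigma,b)$. The *value* of the triple at $x$ is $d(x,H_i^\sigma)-b\theta$. We process each of the $k$ query points, and also $\hat x$, in two phases:

1. Probe triples in decreasing order of value, breaking ties in a fixed way, until an answer is yes. Let $v$ be the value of that triple.
2. Probe all remaining triples of value greater than $v-\theta$. There is at most one for each pair $(i,\sigma)$, so there are at most $2m$.

All values are $1$-Lipschitz in $x$. Thus no unprobed triple exceeds the triple found in phase 1 anywhere on $B(x,\theta/2)$. The answers therefore determine $F_\omega$ on $B(x,2\lambda)$. By Fact 1, they determine $h_\omega$ on $B(x,\lambda)$, and hence the reply to the query.

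Call an index $i$ *open* if its label has not been found and fewer than $m$ of its triples have been probed. Call a probe *useful* if its triple is new and its index is open.

Given the past, an unfound label is uniform among its unprobed possibilities. So a useful probe succeeds with conditional probability between $1/(2m)$ and $1/m$.

Phase 1 contains at most one success, so it makes at most $2m$ useful probes in expectation. In total there are at most $4m(k+1)$ useful probes in expectation.

An index closes either through a successful useful probe or after $m$ useful probes. The expected number of closed indices is therefore at most

$$\frac2m\cdot4m(k+1)=8(k+1)=\frac m2 .$$

In particular, all indices are closed with probability at most $1/2$.

Now suppose $F_\omega(\hat x)<a/2$. For each $i$, the sets $H_i^\pm$ are at distance at least $2a$, so $d(\hat x,H_i^\sigma)\ge a$ for some sign $\sigma$. All $m$ triples with this index and sign have value at least $a-m\theta=a/2$ at $\hat x$. They were all probed in phase 1, so every index is closed.

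Thus $F_\omega(\hat x)\ge a/2$ with probability at least $1/2$, and then $h_\omega(\hat x)\ge a/2-\lambda\ge a/4$. By averaging, the same probability bound holds for some fixed $\omega$. $\square$

## F Proofs of Theorems 1 and 2

Let $m=16(k+1)\le32k$. If $C_0$ is large enough, (6) and Lemma 3 give a separated cube of order $m$ and radius $r\le R$ at $x_0$, with $Kr^2\le1$.

A query to (4), to (5) or to $\Lambda h_\omega$ can be answered by one query to $h_\omega$. In each case, Lemma 4 supplies an $\omega$ for which, with probability at least $1/2$,

$$h_\omega(\hat x)\ge\frac a4\ge\frac{cr}{\sqrt k},\qquad\lambda h_\omega(\hat x)\ge\frac{a^2}{32m}\ge\frac{cr^2}{k^2}. \tag{17}$$

*Proof of Theorem 1.* Take $f$ from (4). Then $f(x_\star)\le f(p_\omega)\le\mu r^2/2$. Since $h_\omega\ge0$, this also gives $d(x_0,x_\star)\le r\le R$.

If $k\le c\sqrt{L/\mu}$ with $c$ small enough, (17) gives $f(\hat x)\ge\mu r^2$. Hence $f(\hat x)-f(x_\star)\ge\mu r^2/2$. $\square$

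*Proof of Theorem 2.* The function (5) has minimum $0$, attained at $p_\omega\in B(x_0,R)$. By (17), its value at $\hat x$ is at least $cLr^2/k^2$.

The differentiable $\Lambda$-Lipschitz function $\Lambda h_\omega$ has the same minimizer and minimum. By (17), its value at $\hat x$ is at least $c\Lambda r/\sqrt k$. $\square$
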